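\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\fl}{^{\flat}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Viability Kernel for Resource--Consumer Management Models with Arbitrary Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A harvested ecosystem is managed viably when biomasses and catches never fall below given thresholds. For discrete--time models with one harvesting effort per species, the viability kernel is known explicitly if every species can grow at the thresholds. We remove this condition, in any dimension, for continuous models with bounded production whose species split into resources, which harm no species and do not overcompensate, and consumers, which help no other species. The kernel is obtained by replacing the consumers' thresholds with a function of the resource biomasses, given by a monotone iteration that involves no search over controls. It is nonempty exactly when a sustainable steady state exists. Every sign pattern of interactions outside this class admits a model for which that equivalence fails. We treat the Lotka--Volterra model under one inequality on its data, and illustrate the results on the Peruvian hake--anchovy couple.
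\end{abstract}

\tableofcontents

\section{Introduction}

We study a control system $x(t+1)=f(x(t),u(t))$ in which $x(t)$ lists the biomasses of $n$ interacting species and $u(t)$ lists the harvesting efforts. Biomasses must stay above a vector $x\fl$ and catches above a vector $C\fl$. The initial states from which this can be done forever form the viability kernel \cite{Aubin}.

Oca\~na Anaya, De Lara, Oliveros--Ramos and Tam \cite[Proposition~1]{ODOT} computed this kernel under a growth condition: at the state $x\fl$, with catches $C\fl$, no species declines. The manager can then harvest down to $x\fl$ and remain there, so a state is viable as soon as it is viable for one period. They state the result for two species and note that it extends to $n$. It is the basis of the ecosystem viable yields of \cite{EVY}. The growth condition is restrictive, since it only allows those catches that the stocks can deliver at their safety limits. When it fails, some stocks must be kept above their limits, and keeping more predators slows the recovery of the prey they need.

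Other structural results concern order--preserving dynamics, both in harvesting \cite{DDGR,DGR} and in control theory \cite{SA,SKZA}. A predator--prey model preserves no orthant order, because its two interactions have opposite signs. Kernels of predator--prey systems in continuous time, with different controls and constraints, are described in \cite{BM}. For general models one relies on grids \cite{SP} or on dynamic programming, which also handles uncertainty \cite{RD,GHP}.

Our main result, Theorem~\ref{th:main}, describes the kernel without the growth condition. It assumes continuity and a resource--consumer sign structure on a bounded box in which viable trajectories can be kept. Under the growth condition this box can be taken to be one point, so that the assumptions hold trivially and \cite[Proposition~1]{ODOT} is a special case. Theorem~\ref{th:signs} shows that the conclusions extend to no other sign pattern. With $p$ resources, $q$ consumers and a Lipschitz bound, Proposition~\ref{pr:finite} computes the kernel, up to a relaxation of order $1/N$, from $(qN+1)(N+1)^p$ evaluations of the dynamics. A full grid has $(N+1)^{p+q}$ nodes.

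The proof rests on one observation: the problem becomes order--preserving when resources are read forward in time and consumers backward. The tools applied afterwards are classical. They are monotone iteration towards an extremal fixed point \cite{Tarski}, least elements of sets closed under minima \cite{CV}, and propagation of bounds for constraints closed under a lattice operation \cite{JC}.

Section~\ref{sec:viab} fixes the vocabulary. Section~\ref{sec:main} contains the results, from generic models down to the Lotka--Volterra system. Section~\ref{sec:num} returns to the Peruvian example of \cite{ODOT}.

\section{Viability in discrete time}\label{sec:viab}

Let $\DD$ be a set of acceptable state--control pairs. The \emph{viability kernel} $\VV=\VV(f,\DD)$ is the set of states $x(0)$ for which some controls achieve
\[
x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in\DD\qquad\text{for all }t\in\NN .
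\]
A control $u$ is \emph{acceptable} at $x$ if $(x,u)\in\DD$, and \emph{viable} if in addition $f(x,u)\in\VV$. Imposing the constraints only for $t\le k$ defines sets $\VV_k\supset\VV$. The method of \cite{ODOT} is to show that $\VV_1=\VV_2$. In our setting all the $\VV_k$ may differ from $\VV$ (Corollary~\ref{co:nonstop}).

Inequalities between vectors are componentwise, and $\wedge$ is the componentwise minimum. The words increasing and decreasing are meant in the weak sense. The symbol $\infty$ is strictly larger than every vector.

\section{Viable control of resource--consumer ecosystem models}\label{sec:main}

\subsection{Dynamics and constraints}

The dynamics and the acceptable set are
\begin{equation}\label{eq:model}
f_i(x,u)=x_iR_i(x,u_i),\qquad
\DD=\{(x,u)\mid x_i\ge x_i\fl,\ u_ix_i\ge C_i\fl,\ i=1,\dots,n\},
\end{equation}
with $x_i\fl>0$ and $C_i\fl\ge0$. As in \cite{ODOT}, each growth coefficient $R_i(x,\cdot)$ is continuous and decreasing, with a limit at $+\infty$ that is at most $0$. For $x\ge x\fl$, the biomasses that follow the minimal catches are
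\[
F_i(x):=x_iR_i\big(x,C_i\fl/x_i\big).
\]
Call \emph{path} a sequence $(x(t))_{t\in\NN}$ such that
\[
x(t)\ge x\fl\quad\text{and}\quad x(t+1)\le F(x(t))\qquad\text{for all }t .
\]
A (sustainable) \emph{steady state} is a constant path, that is, a point with $x\fl\le x\le F(x)$.

\begin{lemma}\label{le:path}
Let $x,x'\ge x\fl$. An acceptable control leads from $x$ to $x'$ if and only if $x'\le F(x)$. Hence $\VV$ is the set of starting points of paths.
\end{lemma}

\begin{proof}
As $u_i$ runs over $[C_i\fl/x_i,+\infty)$, the quantity $x_iR_i(x,u_i)$ decreases continuously from $F_i(x)$ to a limit smaller than $x_i\fl$. The efforts are chosen independently of each other.
\end{proof}

In this notation, the result of \cite{ODOT} reads
\begin{equation}\label{eq:old}
F(x\fl)\ge x\fl\quad\Longrightarrow\quad \VV=\{x\ge x\fl\mid F(x)\ge x\fl\}.
\end{equation}

Call $c\in\RR^n$, $c\ge x\fl$, a \emph{ceiling} if every viable state starts a path with $x(t)\le c$ for all $t\ge1$. Any $c\ge x\fl$ that bounds $F$ from above (bounded production), or that bounds $\VV$, is a ceiling. Lower ceilings are available when some species can be held at their thresholds.

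\begin{lemma}\label{le:ceiling}
Let $I$ be a set of species, and let $\pi x$ be obtained from $x$ by replacing $x_i$ with $x_i\fl$ for $i\in I$. Let $c\ge x\fl$ satisfy $c_i=x_i\fl$ for $i\in I$. If, for all $x\ge x\fl$,
\[
F_i(\pi x)\ge x_i\fl\quad(i\in I),\qquad F_i(x)\le F_i(\pi x)\le c_i\quad(i\notin I),
\]
then $c$ is a ceiling. In particular, $x\fl$ is a ceiling when $F(x\fl)\ge x\fl$.
\end{lemma}

\begin{proof}
If $(x(t))$ is a path, the inequalities show that $x(0),\pi x(1),\pi x(2),\dots$ is a path, and that it lies below $c$ from time $1$ on.
\end{proof}

\subsection{Resources and consumers}

Fix a ceiling $c$. Split the state as $x=(y,z)$, with $p$ \emph{resources} $y$ and $q$ \emph{consumers} $z$. Either group may be empty. Write $c=(c_y,c_z)$ and
\[
\BB=\BB_y\times\BB_z=\{x\mid x\fl\le x\le c\},\qquad \big(G(x),H(x)\big):=F(x)\wedge c .
\]
We make three assumptions, which concern only the restrictions of $G$ and $H$ to $\BB$. The first two are the following.
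\begin{itemize}
\item[(A1)] $G$ and $H$ are continuous.
\item[(A2)] $G$ is decreasing in $z$. Each $H_j$ is increasing in $y$ and decreasing in $z_l$ for $l\ne j$.
\end{itemize}

For $(y,z')\in\BB$, consider the consumer biomasses from which $z'$ can be reached:
\[
S(y,z')=\{z\in\BB_z\mid H(y,z)\ge z'\}.
\]
This set is compact by (A1). It is also closed under $\wedge$. Indeed, take $z,\hat z\in S(y,z')$ and an index $j$ with, say, $z_j\le\hat z_j$. Then (A2) gives $H_j(y,z\wedge\hat z)\ge H_j(y,z)\ge z'_j$. So, when $S(y,z')$ is nonempty, a minimizer of $\sum_jz_j$ is its least element. We denote it by $\Lambda(y,z')$ and set
\[
\Phi(y,z'):=\Big(G\big(y,\Lambda(y,z')\big),\ \Lambda(y,z')\Big).
\]
Both maps are left undefined when $S(y,z')$ is empty. The third assumption is:
\begin{itemize}
\item[(A3)] for each $z'\in\BB_z$, the map $y\mapsto G(y,\Lambda(y,z'))$ is increasing on its domain.
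\end{itemize}
Since $S(y,z')$ grows with $y$, the map $\Lambda$ is decreasing in $y$. Therefore \emph{(A3) holds whenever $G$ is increasing in $y$}.

Write $(y,z)\preceq(\hat y,\hat z)$ when $y\le\hat y$ and $z\ge\hat z$.

\begin{lemma}\label{le:phi}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If $x\preceq\hat x$ in $\BB$ and $\Phi(x)$ is defined, then $\Phi(\hat x)$ is defined and $\Phi(x)\preceq\Phi(\hat x)$.
\item[(b)] Along any path in $\BB$, $\Phi(y(t),z(t+1))$ is defined and
$\big(y(t+1),z(t)\big)\preceq\Phi\big(y(t),z(t+1)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x=(y,z')$ and $\hat x=(\hat y,\hat z')$. We have $S(y,z')\subset S(\hat y,z')\subset S(\hat y,\hat z')$, hence $\Lambda(y,z')\ge\Lambda(\hat y,z')\ge\Lambda(\hat y,\hat z')$. By (A3) and then (A2),
\[
G(y,\Lambda(y,z'))\le G(\hat y,\Lambda(\hat y,z'))\le G(\hat y,\Lambda(\hat y,\hat z')).
\]
(b) Since $x(t+1)\le F(x(t))\wedge c$, we have $z(t)\in S(y(t),z(t+1))$. Thus $z(t)\ge\Lambda(y(t),z(t+1))$, and $y(t+1)\le G(y(t),z(t))\le G\big(y(t),\Lambda(y(t),z(t+1))\big)$.
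\end{proof}

\subsection{Expression of the viability kernel for arbitrary thresholds}

Given $\eta\in\BB_y$, we define sequences $x^k(t)=(y^k(t),z^k(t))$, $t\in\NN$, by induction on $k$. We keep $y^k(0)=\eta$ for all $k$. We start from $y^0(t+1)=c_y$ and $z^0(t)=z\fl$ for $t\in\NN$, and we set
\begin{equation}\label{eq:iter}
\big(y^{k+1}(t+1),\,z^{k+1}(t)\big)=\Phi\big(y^k(t),\,z^k(t+1)\big),\qquad t\in\NN .
\end{equation}
The iteration \emph{fails} if one of these values of $\Phi$ is undefined or lies outside $\BB$. Until it fails, an induction on $k$ shows that
\begin{equation}\label{eq:tail}
x^k(t)=e^k\ \text{ for }t>k,\qquad\text{where }e^0=(c_y,z\fl),\quad e^{k+1}=\Phi(e^k).
\end{equation}
Each step therefore needs finitely many values of $\Phi$. Define the \emph{moving threshold}
\[
\psi(\eta):=\begin{cases}\infty&\text{if the iteration fails,}\\ \sup_k z^k(0)&\text{otherwise.}\end{cases}
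\]

\begin{theorem}\label{th:main}
Consider the model \eqref{eq:model} with any thresholds. Assume that (A1)--(A3) hold for some ceiling $c$ and some splitting $x=(y,z)$.
\begin{itemize}
\item[(i)] The map $\psi$ is decreasing, and the viability kernel is
\begin{equation}\label{eq:kernel}
\VV=\big\{x\ge x\fl\ \big|\ G(x)\ge y\fl,\ \ H(x)\ge\psi(G(x))\big\}.
\end{equation}
\item[(ii)] If $\psi(\eta)\neq\infty$, the iterates \eqref{eq:iter} converge monotonically to a path $\bar x=(\bar y,\bar z)$. Every path in $\BB$ with $y(0)\le\eta$ satisfies $y(t)\le\bar y(t)$ and $z(t)\ge\bar z(t)$ for all $t$. Moreover,
\begin{equation}\label{eq:closed}
\bar y(0)=\eta,\qquad \bar y(t+1)=T(\bar y(t)),\qquad \bar z(t)=\psi(\bar y(t)),
\end{equation}
where $T(y):=G(y,\psi(y))$ is increasing on $\{\psi\neq\infty\}$.
\item[(iii)] The following are equivalent: $\VV$ is nonempty; a steady state exists; all the $e^k$ are defined and lie in $\BB$. In that case $e^k$ converges to the $\preceq$--greatest steady state $e$ in $\BB$.
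\end{itemize}
\end{theorem}

A few comments on the assumptions are in order. If $F(x\fl)\ge x\fl$, take $c=x\fl$. Then $\BB$ is a point, (A1)--(A3) hold trivially, $\psi(y\fl)=z\fl$, and \eqref{eq:kernel} is \eqref{eq:old}. So the theorem contains the earlier result with no added hypothesis.

When $F$ is continuous and bounded above, the theorem applies to any number of prey and predators, provided $F$ is increasing in the prey biomasses. This excludes direct competition among prey, and also overcompensation, where a larger stock leaves a smaller one a period later. Predators may compete with each other, and their own density--dependence is arbitrary. Mutualistic communities without overcompensation ($q=0$) and competitive communities ($p=0$) are covered too.

Lemma~\ref{le:ceiling} gives intermediate cases. The species in $I$ can be listed among the consumers and impose no condition, since $x_i$ and $F_i\wedge c_i$ are constant on $\BB$. One may thus treat a food chain of any length whose first two levels are as in the previous paragraph, provided $F_i(x\fl)\ge x_i\fl$ at the higher levels.

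\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the iterates dominate all paths.} Let $(x(t))$ be a path in $\BB$ with $y(0)\le\eta$. Then $x(t)\preceq x^0(t)$ for all $t$. Suppose that $x^k$ takes its values in $\BB$ and that $x(t)\preceq x^k(t)$ for all $t$. Then $(y(t),z(t+1))\preceq(y^k(t),z^k(t+1))$. By Lemma~\ref{le:phi}, the right-hand side of \eqref{eq:iter} is defined, and
\[
\big(y(t+1),z(t)\big)\preceq\Phi\big(y(t),z(t+1)\big)\preceq\big(y^{k+1}(t+1),z^{k+1}(t)\big).
\]
In particular $y^{k+1}(t+1)\ge y\fl$. The other inequalities defining $\BB$ hold by construction of $\Phi$. Hence the iteration never fails, and $x(t)\preceq x^k(t)$ for all $k$ and $t$.

\emph{Step 2: the limit is a path.} Suppose that the iteration does not fail. Then $x^1(t)\preceq x^0(t)$ for all $t$, and Lemma~\ref{le:phi}(a) gives $x^{k+1}(t)\preceq x^k(t)$ by induction. So $x^k(t)$ converges to some $\bar x(t)\in\BB$, with $\bar x(0)=(\eta,\psi(\eta))$. By definition of $\Phi$,
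\[
y^{k+1}(t+1)=G\big(y^k(t),z^{k+1}(t)\big),\qquad z^k(t+1)\le H\big(y^k(t),z^{k+1}(t)\big).
\]
Letting $k\to\infty$ and using (A1), we get $\bar y(t+1)=G(\bar x(t))$ and $\bar z(t+1)\le H(\bar x(t))$. Thus $\bar x$ is a path, which we call the \emph{extremal path} from $\eta$. Step~1 gives the comparison stated in (ii).

\emph{Step 3: end of the proof of (ii).} Let $\eta\le\hat\eta$ in $\BB_y$ with $\psi(\eta)\ne\infty$. By Step~1 applied to $\bar x$, the extremal path from $\hat\eta$ exists and dominates $\bar x$. Times $0$ and $1$ give $\psi(\hat\eta)\le\psi(\eta)$ and $T(\hat\eta)\ge T(\eta)$.

Next, $(\bar x(t+1))_{t\in\NN}$ is a path in $\BB$. So the extremal path $\hat x$ from $\bar y(1)$ exists, and $\bar x(t+1)\preceq\hat x(t)$. As $\hat y(0)=\bar y(1)$, this gives $\hat x(0)\le\bar x(1)\le F(\bar x(0))$. Therefore $\bar x(0),\hat x(0),\hat x(1),\dots$ is a path in $\BB$, and Step~1 yields $\hat x(t)\preceq\bar x(t+1)$. The shift of an extremal path is thus extremal, and \eqref{eq:closed} follows by induction on $t$.

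\emph{Step 4: proof of (i).} Let $x\in\VV$. As $c$ is a ceiling, $x$ starts a path that lies in $\BB$ from time $1$ on. It satisfies $y\fl\le y(1)\le G(x)$ and $z(1)\le H(x)$. Step~1, applied to the shifted path with $\eta=G(x)$, gives $\psi(G(x))\le z(1)\le H(x)$. Conversely, let $x$ belong to the right-hand side of \eqref{eq:kernel}. The point $(G(x),\psi(G(x)))$ lies below $F(x)$ and starts a path by Step~2. Hence $x\in\VV$.

\emph{Step 5: proof of (iii).} Steady states are viable. If $\VV\ne\emptyset$, the iteration does not fail for some $\eta$, by (i), and then all the $e^k$ lie in $\BB$ by \eqref{eq:tail}. If all the $e^k$ lie in $\BB$, then $e^1\preceq e^0$, so the sequence decreases for $\preceq$. Its limit $e$ is a steady state, by the same passage to the limit as in Step~2. Finally, a steady state $x\in\BB$ satisfies $x\preceq e^0$ and $x\preceq\Phi(x)$. By Lemma~\ref{le:phi}(a), $x\preceq e^k$ for all $k$, hence $x\preceq e$.
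\end{proof}

The theorem also provides a management rule: let the resources grow as far as the minimal catches and the ceiling allow, and harvest the consumers down to the moving threshold.

\begin{corollary}\label{co:control}
Under the assumptions of Theorem~\ref{th:main}, every $x\in\VV$ has a viable control $u$ with $f(x,u)=(G(x),\psi(G(x)))$. If there is a single resource, this feedback makes every biomass monotone from time $1$ on, and the state converges to a steady state.
\end{corollary}

\begin{proof}
The control exists by Lemma~\ref{le:path} and Step~4. By \eqref{eq:closed}, the state then follows an extremal path. If $p=1$, $T$ is an increasing map of one variable, so $\bar y(t)$ is monotone in $t$. So is $\bar z(t)=\psi(\bar y(t))$. The limit is a steady state by (A1).
\end{proof}

For competing species the moving threshold is a constant.

\begin{corollary}\label{co:comp}
Assume that $F$ is continuous and bounded above, and that $F_i$ is decreasing in $x_j$ for all $j\ne i$. Then either $\VV$ is empty, or there is a least steady state $e$ and
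$\VV=\{x\ge x\fl\mid F(x)\ge e\}$.
\end{corollary}

\begin{proof}
Take $p=0$ and a ceiling that bounds $F$, so that all steady states lie in $\BB$. Here $x^k(t)=e^k$ for all $t$. Thus $\psi=e$ when $\VV\neq\emptyset$.
\end{proof}

The next statement shows that these results cannot be reached by proving that the sequence $(\VV_k)$ is stationary.

\begin{corollary}\label{co:nonstop}
Under the assumptions of Theorem~\ref{th:main}, suppose that $q\ge1$, $\VV\ne\emptyset$ and $e_i>x_i\fl$ for all $i$. Then $\VV_k\ne\VV$ for every $k$.
\end{corollary}

\begin{proof}
Write $e=(y^\star,z^\star)$. We have $\psi(y^\star)\le z^\star$, hence $T(y^\star)\ge G(e)\ge y^\star$. By \eqref{eq:closed}, the extremal path from $y^\star$ increases for $\preceq$. Its limit is a steady state in $\BB$, hence is $\preceq e$. This forces $\psi(y^\star)=z^\star$. By (ii), a state $(y^\star,z)\in\BB$ with $z\not\ge z^\star$ is not viable, and such states come arbitrarily close to $e$.

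On the other hand, $x\mapsto F(x)\wedge e$ is continuous on $\BB$ and fixes $e$. For $x\in\BB$ close enough to $e$, its first $k$ iterates therefore stay in $\BB$. Such an $x$ belongs to $\VV_k$ by Lemma~\ref{le:path}.
\end{proof}

\subsection{Viability kernel and signs of the interactions}

A \emph{sign pattern} is an $n\times n$ array $\sigma$ with $\sigma_{ij}\in\{+,-,0\}$ for $i\ne j$ and $\sigma_{jj}\in\{+,*\}$. A model \eqref{eq:model} \emph{has pattern $\sigma$} if $F$ is continuous and bounded above, and if $F_i$ is increasing in $x_j$, decreasing in $x_j$ or independent of $x_j$ when $\sigma_{ij}$ is $+$, $-$ or $0$ respectively. The entry $*$ imposes nothing. Species $j$ is a \emph{benefactor} if $\sigma_{ij}=+$ for some $i\ne j$.

\begin{theorem}\label{th:signs}
For a sign pattern $\sigma$, the following are equivalent.
\begin{itemize}
\item[(a)] The column of every benefactor contains only $+$ and $0$.
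\item[(b)] Every model with pattern $\sigma$ satisfies the assumptions of Theorem~\ref{th:main}.
\item[(c)] Every model with pattern $\sigma$ and a nonempty kernel has a steady state.
\end{itemize}
Furthermore, $\sigma$ has no benefactor if and only if every model with pattern $\sigma$ has a kernel that is empty or of the form $\{x\ge x\fl\mid F(x)\ge e\}$ for some vector $e$.
\end{theorem}

Thus, if a benefactor may harm another species or may overcompensate, there are models that can be managed viably, but never at equilibrium.

\begin{proof}
Under (a), take the benefactors as resources and a ceiling that bounds $F$. Then (A1) and (A2) hold and $G$ is increasing in $y$, which gives (b). Theorem~\ref{th:main}(iii) shows that (b) implies (c).

For the counterexamples, note that any map $F$ arises from the coefficients $R_i(x,u_i)=(F_i(x)+C_i\fl)/x_i-u_i$. We take $x\fl=(1,\dots,1)$, and $F_l\equiv1$ for every species $l$ that is not mentioned.

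Suppose that (a) fails. There are $i\neq j$ with $\sigma_{ij}=+$, and either $\sigma_{jj}=*$, or $\sigma_{mj}=-$ for some $m\notin\{i,j\}$. Set
\[
F_i(x)=\min\{2,\ x_i+2(x_j-1)^2-1\}.
\]
In the first case set $F_j(x)=3-x_j$. In the second, set $F_j\equiv2$ and $F_m(x)=\min\{2,\ x_m+3-2x_j\}$. The model has pattern $\sigma$. Alternating between $(x_j,x_i,x_m)=(1,2,1)$ and $(2,1,2)$ gives a path, where $x_m$ is omitted in the first case. At a steady state, the inequality $x_j\le F_j(x)$ in the first case, or $x_m\le F_m(x)$ in the second, forces $x_j\le3/2$. But then $F_i(x)\le x_i-1/2$. There is no steady state, so (c) fails.

If there is no benefactor, the kernel has the stated form by Corollary~\ref{co:comp}. If $\sigma_{ij}=+$ with $i\ne j$, take $F_j(x)=\min\{2,x_j\}$ and $F_i(x)=\min\{2,\ 2x_i+x_j-3\}$. The states $(x_j,x_i)=(1,2)$ and $(2,1)$, with other coordinates equal to $1$, are fixed by $F$. A formula $\VV=\{x\ge x\fl\mid F(x)\ge e\}$ would thus force $e\le x\fl$. It would then declare viable the state $(1,3/2)$, whose image is $x\fl$. However, $x\fl$ is the only possible successor of that state, and $F_i(x\fl)=0$.
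\end{proof}

\subsection{Finite computation of the viability kernel}

Assume (A1)--(A3), and that each $H_j$ is $\ell$--Lipschitz in $z_j$ on $\BB$, with $\ell\ge1$. Divide each edge of $\BB$ into $N$ equal steps. Let $\delta$ be the largest step and $\varepsilon=\ell\delta$. For $y\in\BB_y$, let $\lceil y\rceil$ be the least grid node above $y$.

We keep a table $\theta(\eta)$ indexed by the nodes $\eta$ of $\BB_y$ only, initially equal to $z\fl$. For a node with $\theta(\eta)\ne\infty$, put $x=(\eta,\theta(\eta))$. The following rules are applied at any nodes, in any order, for as long as possible.
\begin{itemize}
\item[(R1)] If $G(x)\not\ge y\fl$, or if $\theta(\lceil G(x)\rceil)=\infty$, set $\theta(\eta)=\infty$.
\item[(R2)] Otherwise, if $H_j(x)+\varepsilon<\theta_j(\lceil G(x)\rceil)$ for some $j$, raise $\theta_j(\eta)$ by one step. If it is already at its ceiling, set $\theta(\eta)=\infty$ instead.
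\end{itemize}
Let $\VV^\varepsilon$ be the kernel obtained when $\varepsilon$ is added to every component of $F$. If catches are simply subtracted from the stocks, as in the Lotka--Volterra model, this amounts to lowering each catch threshold by $\varepsilon$.

\begin{proposition}\label{pr:finite}
Under these assumptions the procedure stops, having evaluated $F$ at no more than $(qN+1)(N+1)^p$ points. The final table satisfies
\[
\VV\ \subset\ \WW:=\big\{x\ge x\fl\ \big|\ G(x)\ge y\fl,\ H(x)\ge\theta(\lceil G(x)\rceil)\big\}\ \subset\ \VV^\varepsilon .
\]
\end{proposition}

\begin{proof}
There are at most $(N+1)^p$ entries. Each only increases and takes at most $qN+1$ finite values. This gives termination and the count.

We show that the rules preserve the inequality $\theta\le\psi$, which holds at the start. Only nodes with $\psi(\eta)\ne\infty$ matter. For them, $G(x)\ge T(\eta)\ge y\fl$ by (A2). By Theorem~\ref{th:main},
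\[
\theta(\lceil G(x)\rceil)\le\psi(\lceil G(x)\rceil)\le\psi(T(\eta))\le H(\eta,\psi(\eta)).
\]
So (R1) does not apply. By (A2) and the Lipschitz bound,
\[
H_j(\eta,\psi(\eta))\le H_j(x)+\ell\big(\psi_j(\eta)-\theta_j(\eta)\big).
\]
So (R2) applies only if $\psi_j(\eta)-\theta_j(\eta)>\delta$, and it then preserves $\theta\le\psi$. As $\psi$ is decreasing, \eqref{eq:kernel} gives $\VV\subset\WW$.

Now let $x$ be a point of $\WW$ or a finite entry $(\eta,\theta(\eta))$ of the final table. By the definition of $\WW$, or because no rule applies, $x'=(\lceil G(x)\rceil,\theta(\lceil G(x)\rceil))$ is a finite entry with $x'_i\le F_i(x)+\varepsilon$ for all $i$. Repeating this step shows that $x\in\VV^\varepsilon$.
\end{proof}

\subsection{Viability kernel for the Lotka--Volterra model}

The model of \cite[Section~3.4]{ODOT} has one prey $y$ and one predator $z$, with catch thresholds $Y\fl$ and $Z\fl$. For this model,
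\begin{equation}\label{eq:LV}
F_y(y,z)=y(R-ay-\alpha z)-Y\fl,\qquad F_z(y,z)=z(L+\beta y)-Z\fl,
\end{equation}
where $R>1$, $0<L<1$, and $a=R/\kappa$, $\alpha$, $\beta$ are positive. Here $F_z$ is unbounded and $F_y$ is not increasing in $y$, so the choice of ceiling and the weak form of (A3) both matter. Set
\[
c_y=\frac{(R-\alpha z\fl)^2}{4a}-Y\fl,\qquad c_z=\frac{R-1-2\sqrt{aY\fl}}{\alpha}.
\]

\begin{corollary}\label{co:LV}
Consider the model \eqref{eq:LV}.
\begin{itemize}
\item[(a)] If $c\not\ge x\fl$, the kernel is empty. If $c\ge x\fl$ and
\begin{equation}\label{eq:cond}
R-2ac_y\ \ge\ \alpha\max\Big\{z\fl,\ \frac{Lc_z}{L+\beta c_y}\Big\},
\end{equation}
then Theorem~\ref{th:main} applies with the ceiling $c$ and with
\[
\Lambda(y,z')=\max\Big\{z\fl,\ \frac{z'+Z\fl}{L+\beta y}\Big\},\quad\text{defined when this is at most }c_z .
\]
\item[(b)] Whether or not \eqref{eq:cond} holds, suppose that $ay^2-(R-1-\alpha z\fl)y+Y\fl$ has real roots $y_-\le y_+$. Put $y^\natural=\max\{y\fl,y_-\}$. If $y^\natural\le y_+$ and $Z\fl\le z\fl(L+\beta y^\natural-1)$, then
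\[
\VV=\{x\ge x\fl\mid F_y(x)\ge y^\natural,\ F_z(x)\ge z\fl\}.
\]
\end{itemize}
\end{corollary}

Condition \eqref{eq:cond} involves neither $y\fl$ nor $Z\fl$. When $c\ge x\fl$, it is automatic for $R\le\sqrt2$, because $2ac_y\le R^2/2$ and its right-hand side is at most $R-1$.

\begin{proof}
(a) Viable states satisfy $ay+\alpha z<R$, so all paths lie in one compact set. As $F$ is continuous, a diagonal argument shows that $\VV$ is compact. Suppose that it is nonempty, and let $(y^\circ,z^\circ)$ be its lexicographically least point. This point has a successor in $\VV$, so
\begin{equation}\label{eq:lex}
F_y(y^\circ,z^\circ)\ge y^\circ .
\end{equation}
It follows that $\alpha z^\circ\le R-1-ay^\circ-Y\fl/y^\circ\le\alpha c_z$. A point of $\VV$ that is minimal for $\le$ has $y\ge y^\circ$, hence $z\le z^\circ\le c_z$. By compactness, every point of $\VV$ lies above a minimal one. So from any viable state we can build a path, step by step, that visits only minimal points from time $1$ on. Since $F_y\le c_y$, these points lie below $c$. Thus $c\ge x\fl$ and $c$ is a ceiling. If $\VV$ is empty, any $c\ge x\fl$ is a ceiling.

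Assumptions (A1), (A2) and the formula for $\Lambda$ are immediate. The domain of $y\mapsto G(y,\Lambda(y,z'))$ is an interval, on which this map is the minimum of
\[
y(R-ay-\alpha z\fl)-Y\fl\qquad\text{and}\qquad y(R-ay)-\frac{\alpha(z'+Z\fl)y}{L+\beta y}-Y\fl .
\]
The first function is increasing for $y\le c_y$, by \eqref{eq:cond}. On the domain we have $z'+Z\fl\le c_z(L+\beta y)$, so the derivative of the second is at least
\[
\rho(y):=R-2ay-\frac{\alpha Lc_z}{L+\beta y}.
\]
The function $\rho$ is concave, with $\rho(0)\ge1$, and $\rho(c_y)\ge0$ by \eqref{eq:cond}. Hence $\rho\ge0$ on $[0,c_y]$, which proves (A3).

(b) The hypotheses say that $(y^\natural,z\fl)$ is a steady state. By \eqref{eq:lex}, $F_y(y^\circ,z\fl)\ge y^\circ$, so $y^\circ\ge y_-$. Therefore $(y^\natural,z\fl)$ is the least element of $\VV$, and Lemma~\ref{le:path} gives the formula.
\end{proof}

\section{Numerical application to the Peruvian hake--anchovy couple}\label{sec:num}

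We use the parameters and biomass thresholds of \cite{ODOT}. With anchovy ($y$) in millions of tonnes and hake ($z$) in thousands of tonnes, they are
\[
R=2.25,\quad \kappa=67.113,\quad \alpha=0.00122,\quad L=0.945,\quad \beta=0.04845,\quad y\fl=7,\quad z\fl=200 .
\]
Formula \eqref{eq:old} requires $Y\fl\le5.399$ and $Z\fl\le56.8$.

For $Y\fl=1.5$, the left-hand side of \eqref{eq:cond} exceeds $0.338$ and the right-hand side is below $0.326$. Raising $Y\fl$ lowers $c_y$ and $c_z$. Since $\rho\ge0$ on all of $[0,c_y]$, condition \eqref{eq:cond} persists as long as $c\ge x\fl$. Corollary~\ref{co:LV}(a) therefore gives the kernel for \emph{every} $Y\fl\ge1.5$ and \emph{every} $Z\fl\ge0$.

As an illustration, take the initial state $x=(11,350)$, for which the guaranteed yields of \cite{ODOT,EVY} are $(5.399,\ 56.8)$. We have $F(x)\approx(15.996-Y\fl,\ 517.3-Z\fl)$.

Both yields can be raised at once. For $(Y\fl,Z\fl)=(6.5,\ 80)$, Corollary~\ref{co:LV}(b) applies with $y^\natural\approx9.416$. Since $F(x)\approx(9.496,\ 437.3)$, the state $x$ is viable.

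Now take the value $Y\fl=2$ used in \cite{ODOT}. For $Z\fl=225$, substitution in \eqref{eq:LV} shows that
\[
(11,\,350),\quad(13.99,\,292),\quad(17.9,\,248),\quad(22,\,224),\quad(25,\,200),\quad(25,\,200),\ \dots
\]
is a path. For $Z\fl=235$, run \eqref{eq:iter} from $\eta=G(x)<14$. Either it fails, or
\[
y^1(1)\le19.52,\qquad z^2(1)\ge\frac{200+235}{L+19.52\,\beta}>230,\qquad z^3(0)\ge\frac{230+235}{L+14\,\beta}>286 .
\]
In both cases $\psi(G(x))>286>H(x)$, so $x$ is not viable. In this model, the largest hake catch that can be guaranteed from $x$ together with two million tonnes of anchovy thus lies between $225\,000$ and $235\,000$ tonnes. This is about four times the earlier guarantee.

\section{Conclusion}

For resource--consumer models satisfying (A1)--(A3) below a ceiling, the viability kernel can be described without any growth condition at the thresholds. The formula of \cite{ODOT} keeps its shape, once the consumers' thresholds are allowed to depend on the resources. A single feedback is viable on the whole kernel, and thresholds that can be sustained at all can be sustained at a steady state.

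The moving threshold is in general a monotone limit rather than a closed expression. The model is deterministic and has one unbounded effort per species, so the Peruvian figures describe that model and are not quota advice. Strong overcompensation of a resource, and species that help one neighbour while harming another, are not covered in general. By Theorem~\ref{th:signs}, any description of the kernel in those cases must allow for ecosystems that are viable without having a sustainable steady state.

\end{document}
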